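\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bU}{\mathbf{U}}

\begin{document}

\title{Polar Codes for Channels with Noncausal State Available at the Encoder: When Is Chaining Needed?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Polar codes for the Gelfand-Pinsker problem work in one block if the state is a degraded version of the output, as seen from the auxiliary variable. For general channels they are chained over a growing number of blocks. This paper asks whether chaining is needed at capacity. We prove that on every finite channel, with or without an input cost, a capacity achieving auxiliary variable is at least as easy to guess from the output as from the state, under every prior. In particular, a binary capacity achieving auxiliary variable always satisfies the degradedness condition. More generally, if the channel from a capacity achieving auxiliary variable to the output has a monotone likelihood ratio, then one polar block and $o(n)$ further channel uses achieve the capacity with complexity $O(n\log n)$. This covers all channels of rank two under any cost, such as binary memories with arbitrary defects and read noise. We then show that the conclusion fails in general. On an explicit channel with $64$ inputs, every successive cancellation scheme that applies Ar\i kan's transform to a fixed number of binary levels, and that emulates an i.i.d.\ law, is bounded away from capacity. This holds for every auxiliary variable, labeling and encoder, even if a fixed number of channel uses are merged into one symbol.
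\end{abstract}

\section{Introduction}
Polar codes achieve the capacity of symmetric binary-input channels with complexity $O(n\log n)$ and error probability $O(2^{-n^\beta})$, $\beta<\frac12$ \cite{arikan,arikantelatar}. They have been extended to asymmetric channels \cite{honda}, to broadcast channels \cite{goela,mondelli}, and to the Gelfand-Pinsker problem \cite{gp,heegard}, in which the encoder knows the channel state noncausally \cite{korada,engad,burshtein,sima}.

A polar code for this problem is built on an auxiliary variable $U$ and involves two channels, one from $U$ to the output $Y$ and one from $U$ to the state $S$. The difficulty lies in the polarized bits that are dictated by the state but cannot be decoded from the output. If the second channel is a degraded version of the first, there are only $o(n)$ such bits and they can be sent separately \cite{korada,engad}. Without degradedness, the works in \cite{engad,burshtein} carry these bits in a neighboring block, following the chaining construction of \cite{hassani,mondelli}. Sima and Chen \cite{sima} observed that the end of such a chain needs a pre-communication phase that uses the state, and showed that causal state information suffices for it. They applied the construction to broadcast channels with receiver message side information (BCSI). A chain of $k$ blocks loses a rate of order $1/k$, so $k$ has to grow in order to approach the capacity.

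The code designer, however, does not face an arbitrary pair of channels. Both are induced by an auxiliary variable that maximizes $I(U;Y)-I(U;S)$, and it is natural to ask how optimality relates them. Degradedness was verified for particular channels in \cite{korada,engad}. The closest result to ours is due to Spivak and Permuter \cite{spivak}. For channels with binary output and no input cost, they proved that a binary auxiliary variable achieves the capacity and that it induces degradedness. A related use of optimality, for more capable binary sources, appears in \cite{sutter}. In the other direction, the polarized sets of certain prescribed pairs of channels are known to be misaligned \cite{compound,renes}. This does not show that chaining is needed, since the designer may change the auxiliary variable and its labeling by bits. To our knowledge, no channel was known on which all such choices fail.

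In this paper we prove three results for channels with finite alphabets.
\begin{enumerate}
\item On every channel and under any input cost, an optimal $U$ can be guessed from $Y$ at least as well as from $S$, whatever prior is put on $U$ (Theorem~\ref{thm:order}). The proof moves a small part of every letter of $U$ into one new letter.
\item If the channel from a capacity achieving $U$ to $Y$ has a monotone likelihood ratio, chaining is unnecessary (Theorem~\ref{thm:code}). The condition holds for every binary $U$, so the chain in the Gelfand-Pinsker code of \cite{sima} can be dropped whenever that code achieves capacity. It also holds on every channel of rank two. This extends the polar coding conclusion of \cite{spivak} to input costs and soft outputs.
\item There is a channel on which no polar scheme with a fixed number of binary levels achieves capacity, among the successive schemes defined in Section~\ref{sec:schemes} (Theorem~\ref{thm:loss}). On this channel, every function of the optimal $U$ is estimated in mean square at least as well from the state as from the output, although the output carries more information.
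\end{enumerate}
The loss in the third result depends on the number of levels and on the number of channel uses per symbol. It vanishes as these grow, as they do under chaining. The result does not cover nonbinary transforms or decoders that are not successive.

Section~\ref{sec:model} gives the model and notation. The three theorems are proved in Sections~\ref{sec:order}, \ref{sec:code} and~\ref{sec:loss}, and Section~\ref{sec:end} concludes.

\section{Models and Notations}\label{sec:model}
Logarithms are natural unless a base is shown, and $h$ is the binary entropy function. We write $U^{1:n}=(U^1,\ldots,U^n)$.

\subsection{Channel Model}
A memoryless channel $W(y|x,s)$ has finite alphabets $\mathcal X,\mathcal S,\mathcal Y$. The states are i.i.d.\ with a law $P_S$ of full support and are known noncausally at the encoder only. The inputs may be subject to a cost $b(x,s)$, whose average over the block must be at most $\Gamma+o(1)$ with probability tending to one.

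An \emph{auxiliary variable} is a finite random variable $U$, jointly distributed with $(S,X,Y)$, such that $S\sim P_S$ and $Y$ has the law $W(\cdot|X,S)$ given $(U,X,S)$. Letters of probability zero are discarded. Put
\begin{equation}
F(U)=I(U;Y)-I(U;S)=H(U|S)-H(U|Y).
\end{equation}
The capacity $C$ is the maximum of $F(U)$ over auxiliary variables on all finite alphabets, subject to $\E\, b(X,S)\le\Gamma$ \cite{gp,heegard,elgamal}. We call $U$ \emph{optimal} if no auxiliary variable with the same law of $(S,X)$ has a larger value of $F$. By the support lemma \cite{elgamal}, an optimal $U$ exists for every law of $(S,X)$. A capacity achieving $U$ is optimal, whatever the cost.

The channel has \emph{rank at most two} if there are laws $W_0,W_1$ and numbers $\theta(x,s)\in[0,1]$ with
\begin{equation}\label{eq:rank}
W(\cdot|x,s)=(1-\theta(x,s))W_0+\theta(x,s)W_1 .
\end{equation}
Every binary-output channel is of this form. So is every binary memory in which the input and the state determine the law of the stored bit, and that bit is then read through an arbitrary channel.

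\subsection{Comparison of Channels}
A channel $B$ is \emph{degraded} with respect to a channel $A$ if it is the cascade of $A$ with a third channel. For binary inputs we use Blackwell's criterion.
\begin{proposition}[\cite{blackwell}]\label{prop:blackwell}
A channel with rows $B_0,B_1$ is degraded with respect to a channel with rows $A_0,A_1$ if and only if, for all $c_0,c_1\ge0$,
\[
\sum_y\max\{c_0A_0(y),c_1A_1(y)\}\ge\sum_s\max\{c_0B_0(s),c_1B_1(s)\}.
\]
\end{proposition}
A \emph{test} is a function with values in $[0,1]$. The left side above is the maximum of $\sum_y[c_0A_0(y)(1-\phi(y))+c_1A_1(y)\phi(y)]$ over tests $\phi$.

A channel $P(y|u)$ has a \emph{monotone likelihood ratio} (MLR) if its inputs and outputs can be ordered so that
\begin{equation}\label{eq:mlr}
P(y|u)P(y'|u')\ge P(y'|u)P(y|u')\qquad\text{for } u<u',\ y<y'.
\end{equation}

\subsection{Polarization}
For a bit $V$ and a finite observation $O$, let $Z(V|O)=2\sum_o\sqrt{P(0,o)P(1,o)}$. Passing $O$ through a channel cannot decrease $Z$, and the maximum a posteriori (MAP) estimate of $V$ errs with probability at most $Z$. For $n$ a power of two, let $G_n$ be the Kronecker power of $\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$ of size $n$.
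\begin{proposition}[{\cite[Theorem 1]{honda}}]\label{prop:polar}
Let $(V^i,O^i)$ be i.i.d.\ copies of $(V,O)$, let $T^{1:n}=V^{1:n}G_n$, and let $0<\beta<\frac12$. The fraction of indices with $Z(T^i|T^{1:i-1},O^{1:n})\ge1-2^{-n^\beta}$ tends to $H(V|O)/\log2$. The fraction with $Z(T^i|T^{1:i-1},O^{1:n})\le2^{-n^\beta}$ tends to $1-H(V|O)/\log2$.
\end{proposition}
The probabilities $P(T^i|T^{1:i-1},O^{1:n})$, $i=1,\ldots,n$, can be computed successively with $O(n\log n)$ arithmetic operations \cite{arikan,honda}.

\subsection{Successive Schemes}\label{sec:schemes}
Fix integers $\ell,m\ge1$. Regard $m$ channel uses as one use of a channel with state $\bS$, input $\bX$ and output $\bY$. Let $V=(V_1,\ldots,V_\ell)\in\{0,1\}^\ell$ be an auxiliary variable for this channel, with joint law $P$. We call $V_j$ the $j$th \emph{level} and write $V_{<j}=(V_1,\ldots,V_{j-1})$. From $n$ independent copies form the $\ell n$ bits
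\begin{equation}\label{eq:T}
T^{1:\ell n}=(V_1^{1:n}G_n,\ldots,V_\ell^{1:n}G_n),
\end{equation}
and let $P^n$ be the law of $(T^{1:\ell n},\bS^{1:n},\bX^{1:n},\bY^{1:n})$.

A \emph{successive scheme of type $(\ell,m)$ based on $P$} is a sequence of codes, for infinitely many $n$, with the following properties. The message $M$ is uniform, and the two ends share randomness $\Omega$. The variables $M$, $\Omega$ and $\bS^{1:n}$ are independent.
\begin{enumerate}
\item The encoder is an arbitrary randomized map from $(M,\Omega,\bS^{1:n})$ to $(T^{1:\ell n},\bX^{1:n})$. The resulting law is at total variation distance $o(1)$ from $P^n$.
\item The decoder forms estimates $\hat T^1,\hat T^2,\ldots$ in this order. Each index is of one of three kinds, fixed in advance. At a \emph{frozen} index, $\hat T^i$ is a function of $(\Omega,\hat T^{1:i-1})$. At a \emph{decided} index, it is a function of $(\bY^{1:n},\hat T^{1:i-1})$. At a \emph{supplied} index, the decoder is told $T^i$. There are $o(n)$ supplied indices.
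\item The estimate $\hat M$ is a function of $(\Omega,\hat T^{1:\ell n})$, and $\Pr\{\hat T^{1:\ell n}\ne T^{1:\ell n}\text{ or }\hat M\ne M\}\to0$.
\end{enumerate}
The rate of the scheme is $\limsup H(M)/(mn)$.

This is the usual form of a polar code with random frozen bits, and the code of Section~\ref{sec:code} has this form before its shared bits are fixed. Frozen bits may depend on earlier levels. The blocks of a finite chain can therefore be regarded as levels, with $m$ the number of blocks, once the copied bits are masked by shared uniform bits.

\section{Output and State at an Optimal Auxiliary Variable}\label{sec:order}
\begin{theorem}\label{thm:order}
Let $U$ be an optimal auxiliary variable for a channel with finite alphabets. Then, for all weights $c_u\ge0$,
\begin{equation}\label{eq:order}
\sum_y\max_u c_uP_{Y|U}(y|u)\ \ge\ \sum_s\max_u c_uP_{S|U}(s|u).
\end{equation}
\end{theorem}
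When the weights sum to one, the two sides are the probabilities of guessing $U$ correctly from $Y$ and from $S$ under the prior $c$.

\begin{IEEEproof}
Write $p(u|s)$ and $q(u|y)$ for the posteriors of $U$, and put $a_u=c_u/P_U(u)$. Then \eqref{eq:order} says that $G_Y\ge G_S$, where
\[
G_Y=\E\max_u a_uq(u|Y),\qquad G_S=\E\max_u a_up(u|S).
\]
Fix $\tau\in(0,1)$. Both sides are homogeneous in $a$, so we may assume that $a_u\le\tau$ for all $u$.

For each $s$ choose a letter $w(s)$ that maximizes $a_up(u|s)$. Given $(U,S,X,Y)$, let $B$ be a bit that equals $1$ with probability $a_U\mathbf 1\{U=w(S)\}$. Let $U'$ be a new letter $\diamond$ if $B=1$, and let $U'=U$ otherwise. Since $B$ is generated from $(U,S)$, the variable $U'$ is an auxiliary variable with the same law of $(S,X)$.

Given $S$, the variable $U'$ and the pair $(U,B)$ determine each other. Hence
\begin{equation}\label{eq:HS}
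H(U'|S)=H(U|S)+\E\big[p(w(S)|S)\,h(a_{w(S)})\big].
\end{equation}
To bound $H(U'|Y)$, put $g(y)=\max_ua_uq(u|y)\le\tau$ and consider the conditional law
\[
q'(\diamond|y)=g(y),\qquad q'(u|y)=(1-g(y))\,q(u|y).
\]
When $B=1$ we have $q'(U'|Y)\ge a_Uq(U|Y)$. Also $-\log(1-g)\ge0$. Therefore
\begin{align}
H(U'|Y)&\le-\E\log q'(U'|Y)\nonumber\\
&\le H(U|Y)-\E\big[p(w(S)|S)\,a_{w(S)}\log a_{w(S)}\big]-\E\log(1-g(Y)).\label{eq:HY}
\end{align}
For $a,g\in[0,\tau]$,
\[
h(a)+a\log a=-(1-a)\log(1-a)\ge(1-\tau)a,\qquad-\log(1-g)\le\frac g{1-\tau}.
\]
Subtracting \eqref{eq:HY} from \eqref{eq:HS} and using the optimality of $U$, we get
\[
0\ge F(U')-F(U)\ge(1-\tau)G_S-\frac{G_Y}{1-\tau}.
\]
Thus $G_Y\ge(1-\tau)^2G_S$. By homogeneity this holds for the original weights and for every $\tau$. Letting $\tau\to0$ proves the theorem.
\end{IEEEproof}

\begin{corollary}\label{cor:pair}
Let $U$ be optimal. Restricted to any two letters of $U$, the channel $P_{S|U}$ is degraded with respect to $P_{Y|U}$. In particular, if $U$ is binary, then $P_{S|U}$ is degraded with respect to $P_{Y|U}$.
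\end{corollary}
\begin{IEEEproof}
Take weights supported on the two letters and apply Proposition~\ref{prop:blackwell}.
\end{IEEEproof}

\begin{corollary}\label{cor:codes}
Let $U$ be optimal. Every block code over the alphabet of $U$, with any law on its codewords, has a MAP error probability on $P_{Y|U}$ that is no larger than on $P_{S|U}$.
\end{corollary}
\begin{IEEEproof}
Replace $P_{S|U}$ by $P_{Y|U}$ in one coordinate at a time. Fix the observations in the other coordinates, and let $c_u$ be the largest joint probability of these observations and a codeword with letter $u$ in the current coordinate. Their contribution to the probability of correct decoding changes from the right side of \eqref{eq:order} to the left side.
\end{IEEEproof}

\begin{remark}
Optimality is required over all finite alphabets, because the proof adds a letter. A binary $U$ that is only the best binary choice is not covered. If such a $U$ violates degradedness, the proof produces a ternary auxiliary variable with a strictly larger rate at the same cost.
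\end{remark}

\section{Polar Codes without Chaining}\label{sec:code}
\begin{theorem}\label{thm:code}
Consider a channel with finite alphabets, an optional cost constraint, and capacity $C>0$. Suppose that $C$ is attained by an auxiliary variable $U$, with alphabet $\mathcal U$, such that $P_{Y|U}$ has an MLR. This is the case if
\begin{enumerate}
\item[(a)] $C$ is attained by a binary auxiliary variable, or
\item[(b)] the channel has rank at most two.
\end{enumerate}
Then for every $0<\beta<\frac12$ there are polar codes, consisting of one block of length $n$ with $\ell=\lceil\log_2|\mathcal U|\rceil$ levels and $o(n)$ further channel uses, whose rates tend to $C$. The encoding and decoding complexity is $O(n\log n)$ and the error probability is $O(2^{-n^\beta})$. In case (b) without a cost constraint, one can take $\ell=1$.
\end{theorem}
We first show that a suitable labeling makes every level degraded, and then describe the code.

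\subsection{Degraded Levels}
In case (a), ordering the outputs by their likelihood ratio gives \eqref{eq:mlr}. In case (b), we have $P_{Y|U}(\cdot|u)=(1-\theta_u)W_0+\theta_uW_1$ with $\theta_u=\E[\theta(X,S)|U=u]$. The difference between the two sides of \eqref{eq:mlr} equals
\[
(\theta_{u'}-\theta_u)\big(W_0(y)W_1(y')-W_0(y')W_1(y)\big).
\]
It is nonnegative if the letters are ordered by $\theta_u$ and the outputs by $W_1(y)/W_0(y)$.

The last claim of the theorem follows from the splitting argument of \cite{spivak}, which uses only \eqref{eq:rank}. Let $x_0(s)$ minimize and $x_1(s)$ maximize $\theta(x,s)$. Each $\theta_u$ lies between $\E[\theta(x_0(S),S)|U=u]$ and $\E[\theta(x_1(S),S)|U=u]$. We can therefore draw a bit $B$ from $U$ alone so that the input $x_B(S)$ leaves $P_{Y|U}$ unchanged. With this input, $F(U)\le F(U,B)$ because $I(B;S|U)=0$. Moreover $F(U,B)\le F(B)$, because $U\to(B,S)\to Y$ is a Markov chain. So the binary variable $B$ achieves the capacity.

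The next lemma passes from pairs of letters to intervals. Its proof adapts Lehmann's comparison of MLR experiments \cite{lehmann}. No ordering of the states is assumed.

\begin{lemma}\label{lem:levels}
Let $U$ be optimal and let $P_{Y|U}$ have an MLR. Number the letters $0,1,\ldots$ in the order of \eqref{eq:mlr}, and let $V_1,\ldots,V_\ell$ be the binary digits of $U$, most significant first. Then for every $j$ and every value of $V_{<j}$, the channel from $V_j$ to $S$ is degraded with respect to the channel from $V_j$ to $Y$.
\end{lemma}
\begin{IEEEproof}
Fix the value of $V_{<j}$, and let $\mathcal A$ and $\mathcal B$ be the sets of letters that continue it with $0$ and with $1$. We may assume that both are nonempty. Every letter of $\mathcal A$ precedes every letter of $\mathcal B$. Write $\E_u$ for the expectation given $U=u$. By Proposition~\ref{prop:blackwell}, it suffices to find, for each test $\psi(S)$, a test $\phi(Y)$ with
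\begin{equation}\label{eq:tests}
\E_u\phi\le\E_u\psi\quad(u\in\mathcal A),\qquad\E_u\phi\ge\E_u\psi\quad(u\in\mathcal B).
\end{equation}

Let the ordered outputs be $1,\ldots,r$. For $t\in[0,r]$ define the threshold test
\[
\phi_t(y)=\min\{1,\max\{0,\,t-r+y\}\}.
\]
The function $t\mapsto\E_u\phi_t$ is continuous and nondecreasing from $0$ to $1$. Let $t_u^-$ and $t_u^+$ be the smallest and the largest $t$ at which it equals $\E_u\psi$. We claim that
\begin{equation}\label{eq:thresholds}
t_{u'}^-\le t_u^+\qquad\text{for } u<u'.
\end{equation}
Put $t=t_u^+$. The claim is trivial if $t=r$. Otherwise let $y_0=r-\lfloor t\rfloor$. The test $\phi_t$ equals $1$ above $y_0$ and $0$ below it, and $P(y_0|u)>0$ because $t$ is maximal. Put $c=P(y_0|u')/P(y_0|u)$. By \eqref{eq:mlr}, the difference $P(y|u')-cP(y|u)$ is nonnegative above $y_0$ and nonpositive below it. It vanishes at $y_0$. Hence every test $\phi'(Y)$ satisfies
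\[
\E_{u'}(\phi_t-\phi')\ge c\,\E_u(\phi_t-\phi').
\]
By Corollary~\ref{cor:pair}, there is a test $\phi'$ with the same expectations as $\psi$ under both $u$ and $u'$. For this test the right side is zero. Thus $\E_{u'}\phi_t\ge\E_{u'}\psi$, which proves \eqref{eq:thresholds}.

Now take $t=\max_{u'\in\mathcal B}t_{u'}^-$. By \eqref{eq:thresholds}, $t\le t_u^+$ for all $u\in\mathcal A$. So $\phi_t$ satisfies \eqref{eq:tests}.
\end{IEEEproof}

\subsection{Polar Coding Protocol}
Given Lemma~\ref{lem:levels}, the code is the standard nested construction \cite{korada,honda,engad}, applied level by level. Form $T^{1:\ell n}$ as in \eqref{eq:T} with $m=1$. Choose $\beta<\beta'<\frac12$, put $\delta_n=2^{-n^{\beta'}}$, and define under $P^n$
\begin{equation}
\begin{split}
\mathcal H_S&=\{i:Z(T^i|T^{1:i-1},S^{1:n})\ge1-\delta_n\},\\
\mathcal L_S&=\{i:Z(T^i|T^{1:i-1},S^{1:n})\le\delta_n\},\\
\mathcal L_Y&=\{i:Z(T^i|T^{1:i-1},Y^{1:n})\le\delta_n\}.
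\end{split}
\end{equation}
In the notation of \cite{sima}, let
\begin{equation}\label{eq:sets}
\mathcal I=\mathcal H_S\cap\mathcal L_Y,\qquad\mathcal F_a=\mathcal H_S\setminus\mathcal L_Y,\qquad\mathcal F_r=(\mathcal H_S\cup\mathcal L_Y)^c.
\end{equation}
The set $\mathcal F_r$ is the one that a chain would carry.

By Lemma~\ref{lem:levels}, for each $j$ one can generate a variable $\tilde S$ from $(V_{<j},Y)$ so that $(V_{<j},V_j,\tilde S)$ has the law of $(V_{<j},V_j,S)$. Do so in each of the $n$ positions. For an index $i$ in level $j$, the bits $T^{1:i-1}$ determine $V_{<j}^{1:n}$. Hence
\[
Z(T^i|T^{1:i-1},Y^{1:n})\le Z(T^i|T^{1:i-1},\tilde S^{1:n})=Z(T^i|T^{1:i-1},S^{1:n}),
\]
and so $\mathcal L_S\subseteq\mathcal L_Y$. Apply Proposition~\ref{prop:polar} to each level, with the observations $(V_{<j},S)$ and $(V_{<j},Y)$. This gives
\begin{align}
|\mathcal F_r|&\le|(\mathcal H_S\cup\mathcal L_S)^c|=o(n),\label{eq:Fr}\\
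|\mathcal I|\log2&\ge(|\mathcal H_S|-|\mathcal L_Y^c|)\log2=nF(U)-o(n).\label{eq:rate}
\end{align}

\emph{Encoding:} For $i=1,\ldots,\ell n$, the encoder sets
\[
T^i=\begin{cases}
\text{a message bit},&i\in\mathcal I,\\
\text{a shared uniform bit},&i\in\mathcal F_a,\\
\text{a sample from }P^n(T^i|T^{1:i-1},S^{1:n}),&i\notin\mathcal H_S.
\end{cases}
\]
It computes $U^{1:n}$ and draws each input from $P_{X|U,S}$.

It then sends the bits in $\mathcal F_r$ by the causal method of \cite[Lemma 1]{sima}. Since $C>0$, there are $s_0,x,x'$ with $W(\cdot|x,s_0)\ne W(\cdot|x',s_0)$, for otherwise $U\to S\to Y$ would be a Markov chain. Consider the strategy that always sends $x$, and the strategy that sends $x'$ in state $s_0$ and $x$ otherwise. They define a binary-input memoryless channel with distinct rows. The bits in $\mathcal F_r$, masked by shared uniform bits, are sent over this channel by a polar code whose rate is at most half the symmetric capacity. By \eqref{eq:Fr}, its length $n_1$ can be chosen with $n/\log n\le n_1=o(n)$. Its error probability is then $O(2^{-n^\beta})$ \cite{arikantelatar}.

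\emph{Decoding:} The decoder first recovers the bits in $\mathcal F_r$. It knows the bits in $\mathcal F_a$. It estimates the bits in $\mathcal L_Y$ successively by the MAP rule of $P^n$, and reads the message from $\mathcal I$.

\emph{Analysis:} If $O$ is an observation with $Z(T^i|O)\ge1-\delta_n$, Jensen's inequality gives
\[
\E\,|2P(T^i=0|O)-1|\le\sqrt{1-Z(T^i|O)^2}\le\sqrt{2\delta_n}.
\]
The encoder departs from $P^n$ only on $\mathcal H_S$, where it uses uniform bits. Coupling the two laws one bit at a time shows that their total variation distance is at most $\ell n\sqrt{\delta_n}$. Under $P^n$, the probability that some MAP decision is wrong, given the correct earlier bits, is at most $\ell n\delta_n$. Under $P^n$ the average cost exceeds $\Gamma+n^{-1/4}$ with probability $e^{-\Omega(\sqrt n)}$, by Hoeffding's inequality. The $n_1$ extra channel uses add $o(1)$ to it.

Hence, outside an event of probability $O(2^{-n^\beta})$, the message is decoded and the cost constraint is met. By averaging, the same holds for some fixed value of the shared bits. The rate tends to $F(U)=C$ by \eqref{eq:rate}, and each level takes $O(n\log n)$ operations. This proves Theorem~\ref{thm:code}.

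\subsection{Binning in Broadcast Channels}
Theorem~\ref{thm:order} leaves the law of $(S,X)$ unchanged. It therefore applies to a binning layer inside a larger scheme.

\begin{corollary}\label{cor:bc}
Let $(Q,S,X)$ have any law on finite alphabets, and let $Y$ be generated from $(X,S)$ by a channel of rank at most two. Among the finite variables $V$ such that $V\to(Q,S,X)\to Y$ is a Markov chain, the quantity $I(V;Y|Q)-I(V;S|Q)$ is maximized by a string of bits with the following property. For every $j$ and every value of $(Q,V_{<j})$, the channel from $V_j$ to $S$ is degraded with respect to the channel from $V_j$ to $Y$.
\end{corollary}
\begin{IEEEproof}
For each value of $Q$, choose an optimal auxiliary variable for the conditional law of $(S,X)$ and apply Lemma~\ref{lem:levels}.
\end{IEEEproof}

For BCSI with noncausal state, take $Q$ to be the first auxiliary variable in \cite[Theorem 2]{sima} and $Y$ the output of the receiver that decodes the second one. If that receiver's channel has rank at most two, the second layer can be made degraded level by level, with no loss in either rate bound. For Marton's region, take $Q$ to be the common auxiliary variable and $S$ the private one that is encoded first. Every binary-input channel has rank at most two. So on binary-input broadcast channels, the degradedness that \cite{goela} assumes for the binning step can always be arranged level by level. The corollary says nothing about a layer that both receivers decode.

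\section{A Channel on Which a Fixed Number of Levels Loses Rate}\label{sec:loss}
Let $N=64$ and $[N]=\{1,\ldots,N\}$. The \emph{two-slot channel} has inputs in $[N]$, outputs in $[N]^2$, and no cost constraint. With probability $\frac14$ its state is $*$, meaning that it works. With probability $\frac34$ it is stuck, at a value $s$ that is uniform on $[N]$. With $J$ uniform on $[N]$ and independent of everything else, the output is
\begin{equation}\label{eq:channel}
Y=\begin{cases}
(s,J),&S=s\in[N],\\
(X,J)\text{ with probability }\frac15,\ \ (J,X)\text{ with probability }\frac45,&S=*.
\end{cases}
\end{equation}

\begin{theorem}\label{thm:loss}
Let $C$ be the capacity of the two-slot channel. For all $\ell,m\ge1$ there is a constant $c(\ell,m)>0$ such that every successive scheme of type $(\ell,m)$, based on any law $P$, has rate at most $C-c(\ell,m)$.
\end{theorem}
We derive a necessary condition for successive schemes, determine all capacity achieving auxiliary variables, and show that each of them violates the condition. The idea of detecting misalignment at a finite depth of the transform is taken from \cite{compound}.

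\subsection{A Necessary Condition}
Given $P$, a level $j$ and a power of two $w$, take $w$ independent copies of $P$ and put
\[
K_{j,w}=\big(V_{<j}^{1:w},\ V_j^1\oplus\cdots\oplus V_j^w\big).
\]
\begin{lemma}\label{lem:prefix}
On any finite channel, a successive scheme of type $(\ell,m)$ based on $P$ has rate at most $\frac1m[I(V;\bY)-I(V;\bS)]$. If such a scheme exists, then
\begin{equation}\label{eq:prefix}
I(K_{j,w};\bS^{1:w})\le I(K_{j,w};\bY^{1:w})\qquad\text{for all $j$ and all powers of two $w$}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
We first work under the law produced by the code. Let $e\le\frac12$ be its error probability. By Fano's inequality, $H(T^i|T^{1:i-1},\Omega)\le h(e)$ at a frozen index. At a decided index,
\[
H(T^i|T^{1:i-1},\Omega)\le H(T^i|T^{1:i-1})\le I(T^i;\bY^{1:n}|T^{1:i-1})+h(e).
\]
The supplied indices contribute $o(n)$ in total. Summing, we obtain for every $t\le\ell n$
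\[
H(T^{1:t}|\Omega)\le I(T^{1:t};\bY^{1:n})+o(n).
\]
Since $\Omega$ is independent of the states, $I(T^{1:t};\bS^{1:n}|\Omega)\ge I(T^{1:t};\bS^{1:n})$. Hence
\begin{equation}\label{eq:master}
0\le H(T^{1:t}|\Omega,\bS^{1:n})\le I(T^{1:t};\bY^{1:n})-I(T^{1:t};\bS^{1:n})+o(n).
\end{equation}
The alphabets on the right have size $e^{O(n)}$, and the law is within $o(1)$ of $P^n$ in total variation. By the continuity of entropy, evaluating the right side under $P^n$ changes it by $o(n)$.

Take $t=\ell n$. Since $M$ is independent of $(\Omega,\bS^{1:n})$, Fano's inequality gives
\[
(1-e)H(M)\le H(T^{1:\ell n}|\Omega,\bS^{1:n})+\log2.
\]
Together with \eqref{eq:master}, this is the bound on the rate.

Next take $t=(j-1)n+n/w$. We have $G_n=G_w\otimes G_{n/w}$, and the first column of $G_w$ consists of ones. So the first $n/w$ bits of level $j$ are an invertible function of the parities of $V_j^{1:n}$ over $n/w$ disjoint groups of $w$ positions. Under $P^n$, the prefix $T^{1:t}$ is thus equivalent to $n/w$ independent copies of $K_{j,w}$. Dividing \eqref{eq:master} by $n/w$ and letting $n\to\infty$ gives \eqref{eq:prefix}.
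\end{IEEEproof}

\subsection{The Capacity Achieving Auxiliary Variables}
For $f\in(0,1)$, consider the auxiliary variable $U=X$ defined by
\[
p(u|*)=\frac1N,\qquad p(u|s)=(1-f)\mathbf 1\{u=s\}+\frac fN\quad(s\in[N]).
\]
Then $U$ is uniform on $[N]$ and $Y=(Y_1,Y_2)$ is uniform on $[N]^2$. The posterior of $U$ is
\begin{equation}\label{eq:q}
q(u|y)=\kappa\mathbf 1\{u=y_1\}+\lambda\mathbf 1\{u=y_2\}+\delta,\qquad
\kappa=\frac45-\frac{3f}4,\quad\lambda=\frac15,\quad\delta=\frac{3f}{4N}.
\end{equation}
We choose $f$ so that, for some function $z$,
\begin{equation}\label{eq:stationary}
\sum_yW(y|u,s)\log q(u|y)-\log p(u|s)=z(s)\qquad\text{for all $u$ and $s$}.
\end{equation}
This is the fixed point condition of the algorithm in \cite{dupuis}. For $s=*$ it holds by symmetry. For a stuck state $s$, the left side takes one value at $u=s$ and another at all $u\ne s$. The first value minus the second is
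\[
\Phi(f)=\log\Big(1+\frac1{15(1-f+f/N)}\Big)+\frac1N\log\frac{\kappa+\lambda+\delta}{\kappa+\delta}-\frac1N\log\Big(1+\frac{4N}{15f}\Big).
\]
The function $\Phi$ is continuous and tends to $-\infty$ as $f\to0$. Moreover,
\[
\Phi(\tfrac14)>\log\tfrac{13}{12}-\tfrac1{64}\log70>0.080-0.067>0.
\]
So $\Phi$ has a zero in $(0,\frac14)$. Fix such an $f$, and let $P_\circ$ be the resulting law of $(U,S,Y)$. The matrix $P_\circ(s|u)$ has positive entries. Its rows are linearly independent, since its columns at the stuck states form the invertible matrix $\frac34p(u|s)$.

\begin{lemma}\label{lem:one}
The capacity is $C=\E\,z(S)$, and $P_\circ$ attains it. If an auxiliary variable $V$ has $F(V)=C$, there is a function $u(\cdot)$ such that $X=u(V)$ on the event $\{S=*\}$ and $P(s|v)=P_\circ(s|u(v))$ for all $v$ and $s$.
\end{lemma}
\begin{IEEEproof}
Averaging \eqref{eq:stationary} under $P_\circ$ shows that its rate is $\E\,z(S)$.

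Let $V$ be any auxiliary variable. Set $U=X$ if $S=*$. If $S$ is stuck, draw $U$ from the conditional law of $X$ given $V$ and $S=*$, using any fixed law when that condition has probability zero. Then $I(U;S|V)=0$, so $F(V)\le F(V,U)$. The output has the law $W(\cdot|U,S)$ given $(V,U,S)$, because the input has no effect in a stuck state. By Bayes' rule,
\[
\frac{P(s|v,u,y)}{P_\circ(s|u,y)}=\frac{P(v,u|s)}{P(v,u|y)}\cdot\frac{q(u|y)}{p(u|s)}\cdot\frac{P_\circ(y)}{P(y)}.
\]
Taking the expected logarithm and using \eqref{eq:stationary}, we get
\[
F(V,U)=\E\,z(S)-D(P_Y\|P_{\circ Y})-\E\log\frac{P(S|V,U,Y)}{P_\circ(S|U,Y)}.
\]
The last expectation is a conditional relative entropy. Hence $F(V)\le\E\,z(S)$, which proves the first claim.

If $F(V)=C$, then $P(s|v,u,y)=P_\circ(s|u,y)$ whenever $P(v,u,y)>0$. Fix $(v,u)$ of positive probability and put $r(s)=P(s|v,u)/P_\circ(s|u)$. For every $y$ with $P(y|v,u)>0$, the function $r$ is then constant on the states with $W(y|u,s)>0$. The output $(s,u)$ is possible both in the stuck state $s$ and in the state $*$. So $r(s)=r(*)$ if either is positive, and trivially if both vanish. It follows that $r\equiv1$.

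Since $I(U;S|V)=0$, we have shown that $P(\cdot|v)=P_\circ(\cdot|u)$ for each $u$ with $P(u|v)>0$. The rows of $P_\circ(s|u)$ are distinct, so there is exactly one such $u$.
\end{IEEEproof}

\begin{lemma}\label{lem:many}
Every auxiliary variable $V$ for $m$ uses of the two-slot channel satisfies $I(V;\bY)-I(V;\bS)\le mC$. If equality holds, there is a function $\bU$ of $V$ such that $(\bU,\bS,\bY)$ has the law $P_\circ^m$ and $V\to\bU\to(\bS,\bY)$ is a Markov chain.
\end{lemma}
\begin{IEEEproof}
In this proof subscripts denote the $m$ coordinates, and $-i$ denotes all coordinates other than $i$. Put $R_i=(V,Y_1,\ldots,Y_{i-1},S_{i+1},\ldots,S_m)$. The Gelfand-Pinsker converse \cite{gp,elgamal} gives
\[
I(V;\bY)-I(V;\bS)\le\sum_{i=1}^m\big[I(R_i;Y_i)-I(R_i;S_i)\big]\le mC.
\]
Suppose that equality holds. Then each $R_i$ achieves the capacity of coordinate $i$, and this is true for every ordering of the coordinates. Putting $i$ first and then last, we see that both $(V,S_{-i})$ and $(V,Y_{-i})$ achieve it. By Lemma~\ref{lem:one}, there are functions $a_i$ and $b_i$ with
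\begin{align}
&X_i=a_i(V,S_{-i})=b_i(V,Y_{-i})\quad\text{on }\{S_i=*\},\label{eq:ab}\\
&P(s_i|v,s_{-i})=P_\circ(s_i|a_i(v,s_{-i})).\label{eq:cond}
\end{align}
Fix $v$. By \eqref{eq:cond}, the support of $\bS$ given $v$ is closed under changing any one coordinate. So every state vector has positive probability given $v$.

We show that $a_i(v,\cdot)$ is constant. Let $s'$ be a value of $S_{-i}$, and obtain $s''$ from $s'$ by replacing each $*$ with an arbitrary stuck value. Choose an input vector $x$ that has positive probability given $V=v$, $S_i=*$ and $S_{-i}=s'$. Consider the outputs $y_k=(s''_k,x_k)$, $k\ne i$. Given $V=v$ and $S_i=*$, they have positive probability under both $s'$ and $s''$. By \eqref{eq:ab}, $a_i(v,s')=a_i(v,s'')$. Taking $s'=(*,\ldots,*)$ shows that $a_i(v,\cdot)$ has the same value at all fully stuck vectors. Taking a general $s'$ then shows that it is constant. Call the constant $u_i(v)$, and put $\bU=(u_1(V),\ldots,u_m(V))$.

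By \eqref{eq:cond}, the states are independent given $V$, with laws $P_\circ(\cdot|u_i(V))$. By \eqref{eq:ab}, the input is $u_i(V)$ whenever it matters. Hence $(\bS,\bY)$ is generated from $V$ by passing $\bU$ through $m$ copies of $P_\circ(s,y|u)$. Finally, $\bS$ has the law $P_S^m$, and the rows of the $m$th Kronecker power of $P_\circ(s|u)$ are linearly independent. So $\bU$ is uniform.
\end{IEEEproof}

\begin{lemma}\label{lem:variance}
Under $P_\circ^m$, every real function $\varphi$ of $\bU$ satisfies
\[
\E\big(\E[\varphi|\bS]\big)^2\ge\E\big(\E[\varphi|\bY]\big)^2,
\]
with equality only if $\varphi$ is constant.
\end{lemma}
\begin{IEEEproof}
First let $m=1$ and $\E\varphi=0$. Then $\E[\varphi|S]$ equals $(1-f)\varphi(s)$ in the stuck state $s$ and $0$ in the state $*$. By \eqref{eq:q}, $\E[\varphi|Y]=\kappa\varphi(Y_1)+\lambda\varphi(Y_2)$. The two second moments are $\eta_S\E\varphi^2$ and $\eta_Y\E\varphi^2$, where
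\[
\eta_S=\tfrac34(1-f)^2,\qquad\eta_Y=\kappa^2+\lambda^2,\qquad\eta_S-\eta_Y=\tfrac7{100}-\tfrac3{10}f+\tfrac3{16}f^2.
\]
The last polynomial decreases on $[0,\frac14]$ and exceeds $0.006$ at $f=\frac14$. Hence $\eta_S>\eta_Y$.

Thus the operator $\varphi\mapsto\E[\,\E[\varphi|S]\,|\,U]$ fixes the constants and multiplies centered functions by $\eta_S$. The same holds for $Y$ with $\eta_Y$. For general $m$ the two operators are the tensor powers of these. Write $\varphi=\sum_{\mathcal J\subseteq[m]}\varphi_{\mathcal J}$, where $\varphi_{\mathcal J}$ depends on the coordinates in $\mathcal J$ and is centered in each of them. The two sides of the claim are $\sum_{\mathcal J}\eta_S^{|\mathcal J|}\E\varphi_{\mathcal J}^2$ and $\sum_{\mathcal J}\eta_Y^{|\mathcal J|}\E\varphi_{\mathcal J}^2$, and the lemma follows.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:loss}}
Fix $\ell$ and $m$. The laws $P$ form a compact set, and each inequality in \eqref{eq:prefix} is a closed condition on $P$. So $I(V;\bY)-I(V;\bS)$ attains a maximum over the laws that satisfy \eqref{eq:prefix}. By Lemmas~\ref{lem:prefix} and~\ref{lem:many}, it remains to show that this maximum is not $mC$.

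Let $P$ attain $mC$, and let $\bU$ be the function of $V$ given by Lemma~\ref{lem:many}. As $\bU$ is not constant, there is a smallest $j$ such that $(V_1,\ldots,V_j)$ is not independent of $\bU$. Then $A=V_{<j}$ is independent of $\bU$. By the Markov chain, it is independent of $(\bU,\bS,\bY)$.

Put $\sigma=(-1)^{V_j}$ and $\varphi_a(\bU)=\E[\sigma|A=a,\bU]$. By the choice of $j$, some $\varphi_a$ is not constant. The Markov chain also gives $\E[\sigma|A=a,\bS]=\E[\varphi_a|\bS]$, and likewise for $\bY$. Applying Lemma~\ref{lem:variance} to each $\varphi_a$ and averaging over $a$, we get
\begin{equation}\label{eq:alpha}
\alpha_S:=\E\big(\E[\sigma|A,\bS]\big)^2>\E\big(\E[\sigma|A,\bY]\big)^2=:\alpha_Y.
\end{equation}

Take $w$ independent copies and let $\Sigma=\sigma^1\cdots\sigma^w$. Its conditional mean given $(A^{1:w},\bS^{1:w})$ is the product of the $w$ individual conditional means, and so has second moment $\alpha_S^w$. With $\bY$ in place of $\bS$, the second moment is $\alpha_Y^w$. For $|\Delta|\le1$,
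\[
\frac{\Delta^2}2\le\log2-h\Big(\frac{1+\Delta}2\Big)=\sum_{k\ge1}\frac{\Delta^{2k}}{2k(2k-1)}\le\Delta^2\log2.
\]
Since $A$ is independent of the states and of the outputs, it follows that
\begin{align*}
I(K_{j,w};\bS^{1:w})-I(K_{j,w};\bY^{1:w})
&=H(\Sigma|A^{1:w},\bY^{1:w})-H(\Sigma|A^{1:w},\bS^{1:w})\\
&\ge\tfrac12\alpha_S^w-\alpha_Y^w\log2.
\end{align*}
By \eqref{eq:alpha}, this is positive for all large $w$. So $P$ violates \eqref{eq:prefix}, and the theorem is proved.

\begin{corollary}
For the two-slot channel, take any capacity achieving auxiliary variable for any fixed number of channel uses, and label it by bits in any way. Then the set $\mathcal F_r$ in \eqref{eq:sets} satisfies $\liminf_n|\mathcal F_r|/n>0$.
\end{corollary}
\begin{IEEEproof}
The protocol of Section~\ref{sec:code} uses Lemma~\ref{lem:levels} only through \eqref{eq:Fr}. If $|\mathcal F_r|=o(n)$ along a subsequence, treating $\mathcal F_r$ as supplied gives a successive scheme of rate $C$. This contradicts Theorem~\ref{thm:loss}.
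\end{IEEEproof}

\section{Conclusion}\label{sec:end}
On every finite Gelfand-Pinsker channel, optimality of the auxiliary variable orders the output and the state: the output is at least as good for guessing under every prior. When the optimal auxiliary variable is binary, or the channel has rank at most two, this order gives degraded levels and polar codes need no chaining. In general it does not extend to mean square estimation, which governs the first bits of a successive decoder. The two-slot channel shows that the number of levels, or the number of channel uses per symbol, must then grow in any successive scheme that approaches the capacity. We do not know the smallest rank at which this can happen, or whether it can happen with a binary input. Whether the common layer of BCSI with noncausal state needs chaining at the boundary of the capacity region also remains open.

\end{document}
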